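# Convergence of a Constraint-Reduced Predictor-Corrector Algorithm to an Optimal Solution Is Undecidable

Claude

*Autonomous unpublished manuscript*

## Abstract

Winternitz, Nicholls, Tits and O'Leary proved that rMPC\*, their constraint-reduced variant of Mehrotra's algorithm, converges to an optimal solution of a solvable linear program when the active constraints are linearly independent at every dual feasible point. They asked whether this assumption can be dropped. We show that it cannot, and that no decidable condition characterizes the runs that succeed.

For every choice of the algorithm's parameters in which the primal clipping threshold is finite and rational, we construct one rational linear program and one primal starting point with the following property. In exact arithmetic, it is undecidable from which rational dual starting points the iterates converge to an optimal solution. Among the runs that do, no computable function of the size of the starting point bounds the number of iterations needed to halve the optimality gap. These results hold for every admissible constraint selection rule, with or without the corrector.

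For the same parameters we also give a degenerate problem on which the dual iterates converge to the unique solution, but only linearly, while the primal iterates stay away from feasibility.

## 1 Introduction

We study the pair of linear programs

$$\min\{c^Tx : Ax=b,\ x\ge0\}\qquad\text{and}\qquad\max\{b^Ty : A^Ty\le c\},\tag{1}$$

where the $m\times n$ matrix $A$ has rank $m$. A constraint-reduced interior-point method computes each search direction from a working set of dual constraints. Tits, Absil and Woessner [TAW06] analyzed a primal-dual affine-scaling method of this kind. Winternitz, Nicholls, Tits and O'Leary [WNTO12] analyzed rMPC\*, a safeguarded version of Mehrotra's predictor-corrector algorithm [Meh92] that includes affine scaling as a limiting case.

Bounded dual sequences of rMPC\* converge to stationary points. Optimality of the limit is proved in [WNTO12] when the active constraints are linearly independent at every feasible point, and the general case is posed there as an open question. Later variants treat infeasible starts and quadratic objectives [HT12, LT19], but we know of no published answer.

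The closest negative results concern other algorithms. Dikin's affine-scaling method converges to an optimum for step fractions up to $2/3$ [TM95], and Mascarenhas [Mas97] showed that it can fail for the fraction $0.999$. Cartis [Car09] exhibited failures of a Mehrotra-type corrector, and Bruin *et al.* [BFGR14] studied chaos in primal-dual affine scaling. Path-following methods can need a number of iterations exponential in the dimension [ABGJ18, AGV22]. The simplex method can carry out NP-hard and PSPACE-hard computations [DS19, FS15], although its behavior is decidable.

Our main result, Theorem 3.5, is that rMPC\* can simulate any two-counter machine on a fixed rational linear program. If the machine halts, the iterates converge to an optimal solution. Otherwise they converge to a nonoptimal vertex. This answers the open question and excludes every computable iteration bound, even for successful runs. Theorem 4.1 shows that the local convergence theorem of [WNTO12] also fails without linear independence. We assume exact arithmetic and a finite rational clipping threshold, and we choose the starting points. The other parameters and the working sets are arbitrary.

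Simulation of machines by dynamical systems is a classical idea [Moo90], and it has been carried out for replicator dynamics [AFP22]. In logarithmic coordinates, our simulation is a system with piecewise constant derivatives, as in [AMP95]. Its ever longer visits to successive states resemble the cycles of May and Leonard [ML75]. We also use logarithmic limits as in [ABGJ18], Legendre coordinates as in [BL89], and feedback stabilization of a periodic orbit as in [OGY90]. The task here is to make a fixed algorithm produce these effects from the data of a linear program.

We write $e$ for the vector of ones, $e_j$ for the unit vectors, and $\|\cdot\|$ for the Euclidean norm. A feasible $y$ is *stationary* if $b$ is a linear combination of the columns of $A$ active at $y$. Statement numbers in [WNTO12] refer to the manuscript of September 7, 2010. We use two known results.

**Lemma 1.1** ([Dik74, Ste89]). *If $A$ has full row rank, the matrices $DA^T(ADA^T)^{-1}$ are bounded uniformly over all positive diagonal matrices $D$.*

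**Lemma 1.2** ([WNTO12, Proposition 3.1 and Theorem 3.8]). *Let $A$ have full row rank, let $b\neq0$, and start rMPC\* at a strictly feasible $y^0$ with $x^0>0$. Then $b^Ty^k$ increases. If $\{y^k\}$ is bounded, it converges to a stationary point.*

Section 2 recalls the algorithm and builds the linear program. Sections 3 and 4 treat global and local convergence, and section 5 concludes. One proof is deferred to the appendix.

## 2 The Algorithm and the Construction

### 2.1 Iteration rMPC\*

Let $s=c-A^Ty>0$ and $x>0$. Let $M$ bound the number of constraints active at any feasible point, and let $\epsilon>0$. A working set $Q$ is *admissible* if $A_Q$ has rank $m$ and, among some $M$ constraints of least slack, $Q$ contains all those with slack at most $\epsilon$.

The predictor and corrector both satisfy $\Delta s=-A^T\Delta y$. For $i\in Q$ they satisfy

$$\begin{aligned}A_Q(x_Q+\Delta x_Q^a)&=b,& s_i\Delta x_i^a+x_i\Delta s_i^a&=-x_is_i,\\ A_Q\Delta x_Q^c&=0,& s_i\Delta x_i^c+x_i\Delta s_i^c&=\sigma\mu-\Delta x_i^a\Delta s_i^a.\end{aligned}$$

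Here $\mu=x_Q^Ts_Q/|Q|$ and $\sigma=(1-t^a)^\lambda$, where $\lambda\ge2$ and $t^a$ is the largest predictor step in $[0,1]$ that keeps $x_Q$ and $s$ nonnegative.

The search direction is $\Delta^m=\Delta^a+\gamma\Delta^c$. Put $\tilde x^a=x_Q+\Delta x^a_Q$ and $\tilde x^m=x_Q+\Delta x_Q^m$. Of the rule that selects $\gamma$ we use only

$$0\le\gamma\le1,\qquad\gamma\|\Delta x_Q^c\|\le\psi\|\tilde x^a\|,\tag{2}$$

where $\psi\ge0$ is a parameter. The choice $\psi=0$ gives affine scaling.

Let $\bar t_p$ and $\bar t_d$ be the largest steps in $[0,1]$ along $\Delta^m$ that keep $x_Q$ and $s$, respectively, nonnegative. Each is shortened to $t=\max\{\beta\bar t,\ \bar t-\|\Delta y^a\|\}$, with $\beta\in(0,1)$. Then

$$y^+=y+t_d\Delta y^m,\qquad x_i^+=\max\{x_i+t_p\Delta x_i^m,\ \min\{\xi,\phi\}\}\quad(i\in Q),$$

where $\phi=\|\Delta y^a\|^\nu+\|\min\{\tilde x^a,0\}\|^\nu$ and $\nu\ge2$. Components outside $Q$ receive values in $(0,\chi]$. The *clipping threshold* $\xi$ is called $\underline\xi^{\max}$ in [WNTO12], whose implementation uses $10^{-11}$.

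**Assumption 1.** *The threshold $\xi>0$ is finite and rational.*

From now on we measure primal quantities in units of $\xi$. Let $f=-b/\xi$ be the *cost*, and let $g_i$ be minus the $i$th column of $A$. We call $g_i$, or the form $g_i^Ty$, a *row*, and $x_i$ its *weight*. Set

$$u_i=-\frac{\Delta s_i^m}{s_i},\qquad u_i^a=-\frac{\Delta s_i^a}{s_i},\qquad\tau=\gamma\sigma\mu,\qquad h_i=\frac{\tau}{x_is_i}+\gamma u_i^a(u_i^a-1).$$

Then $\tilde x_i^a=x_iu_i^a$ and $\tilde x_i^m=x_i(u_i+h_i)$. When $\phi\ge\xi$, the iteration is

$$\sum_{i\in Q}x_i(u_i+h_i)g_i=f,\qquad s_i^+=s_i(1-t_du_i),\qquad x_i^+=\max\{1,\ x_i(1-t_p+t_p(u_i+h_i))\}.\tag{3}$$

An *ideal step* is (3) with all rows present, $h=0$, and prescribed step sizes. A row *blocks* an ideal step if $t_du_i\ge1$ or $t_p(1-u_i)\ge1$.

### 2.2 A clock

The first component has variables $p\in\mathbb R^3_{>0}$, slacks $g_i^Tp$, and cost $f_0=(96/5)e$. Its *state* consists of the *position* $(p_2/p_1,p_3/p_1)$ and the weights. By homogeneity, the state determines $u$. The following proposition is proved in the appendix.

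**Proposition 2.1.** *There are constants $C_0$, $\rho_0<1$ and $J\ge2$ with the following property. For every large multiple $P$ of $6(J+1)$ there are*

- *at most $2P^2$ nonnegative rational rows, including $e_1,e_2,e_3$;*
- *a subset $R$ of the other rows, called readers;*
- *a rational sequence of ideal steps $(\hat p^k,\hat x^k,\hat u^k,\hat t_p^k,\hat t_d^k)$, which is $P$-periodic except that $\hat p^{k+P}=\rho\hat p^k$ with $0<\rho<1$.*

*Call $k\bmod P$ the phase of step $k$. The following hold.*

*(i) No row blocks, and readers have $\hat x_i=1$ and $\hat u_i<1$. All step sizes lie in $[1/C_0,6/7]$, and $\hat x_i,|\hat u_i|\le C_0$. Also $\|\Delta\hat p^k\|\ge\|\hat p^k\|/C_0$, and $\|\hat p^l\|\le C_0\rho_0^{l-k}\|\hat p^k\|$ for $l\ge k$.*

*(ii) The steps form rounds. A round has $J$ steps with $\hat t_d\le1/4$ and $\hat t_p\le\hat t_d/4$, followed by one step with $\hat t_p\ge4/5$ and $\hat u>0$.*

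*(iii) Any $P$ rational numbers are the values, at the $P$ phases, of a rational affine function of $u_R$.*

*(iv) For each phase $k$, prescribe such values for two functions $\ell_k,\ell_k'$, with $\ell_k=1/\hat t_d^k$ and $\ell_k'=1-1/\hat t_p^k$ at phase $k$. The functions can be chosen so that the feedback*

$$t_d=1/\ell_k(u_R),\qquad t_p=1/(1-\ell_k'(u_R))\qquad\text{at phase }k\tag{4}$$

*stabilizes the orbit. That is, for some $\rho_1<1$, sufficiently small perturbations of the state, of sizes $\varepsilon_l$ at times $l\ge0$, cause a deviation $O(\sum_{l\le k}\rho_1^{k-l}\varepsilon_l)$ at time $k$.*

### 2.3 A processor

The second component has positive variables $z_1,\dots,z_d$, called *tokens*. One token, denoted $*$, is distinguished. Put $Z=\sum_jz_j$ and $\pi=z/Z$. For now the rows are the $z_j$ and $Z$.

We take ideal steps with the clock's step sizes and with $P$-periodic costs $f_j^k$. If $x_0$ is the weight of $Z$, the equations are

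$$x_ju_j+x_0\bar u=f_j^k,\qquad\bar u=\sum_j\pi_ju_j.$$

With unit weights, $\bar u=\frac12\sum_j\pi_jf_j^k$ and $u_j=f_j^k-\bar u$.

Let $\Lambda$ be a $d\times d$ matrix with entries in $\frac12\mathbb Z$ and zero diagonal. We say that $j$ *beats* $a$ if $\Lambda_{aj}<0<\Lambda_{ja}$. Take $P$ large enough to give each of the following operations its own round.

- **Shrinking.** In the first step, every cost is $2(1-\delta)/\hat t_d$.
- **Holding.** In the first step, every cost is $-2(1-\delta')/\hat t_d$, with $\alpha$ added for $*$.
- **Gate $(a,j)$, for each $a\ne j$.** In the first step, the cost is $2-\alpha$ for $j$, $2-4\alpha$ for $a$, and $2-2\alpha$ for the other tokens. In the second step, every cost is $2c_{aj}$, where $|c_{aj}|\le1/2$.
- **Balancing.** In the first step, the costs are $O(\alpha)$ and are chosen below.

All remaining costs are zero.

**Lemma 2.2.** *For small rational $\alpha>0$ there is a rational $q>1$ such that, for all rational $\delta,\delta'\in(0,1/2)$, the unspecified costs can be chosen rational with the following effect. Starting from unit weights, no row blocks and each round restores unit weights. One period multiplies $z_j$ by a positive Lipschitz function $F_j(\pi)$ on the closed simplex, where*

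$$F_j(e_a)/F_a(e_a)=q^{-\Lambda_{aj}}.\tag{5}$$

*Moreover, $F_j>F_a$ on the segment $[e_a,e_j]$ whenever $j$ beats $a$.*

*Proof.* By Proposition 2.1(ii), no row blocks, the weights stay below $2$, and the last step of each round resets them. Shrinking leaves $\pi$ unchanged. Hence each $\pi_j$ varies by a factor $1+O(\alpha)$ within a period. All estimates in this proof are uniform in $\delta,\delta'$.

In the first step of a holding, gate or balancing round, the costs have the form $2u^0+\alpha\varphi_l$. Up to a term common to all tokens, $\log z_l$ changes by

$$-\alpha\varphi_l\,\hat t_d/(1-\hat t_du^0)+O(\alpha^2).$$

Choose the balancing costs so that these first-order terms sum to zero for every $l$.

In the first step of gate $(a,j)$ we have $u_j=1+\alpha(\pi_a-\pi_j/2)$. Also $u_l\le1$ for $l\ne j$, and $\bar u\le1-\alpha/2$. Thus only one weight can grow, and it becomes

$$x_j=1+\alpha\hat t_p(\pi_a-\pi_j/2)_+.$$

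In the second step, all the products $x_lu_l$ have a common value $\tilde x=c_{aj}+O(\alpha)$. Relative to the other tokens, $z_j$ is multiplied by

$$1+\frac{\hat t_d\tilde x}{1-\hat t_d\tilde x}\Big(1-\frac1{x_j}\Big).\tag{6}$$

This factor equals $1$ at every vertex other than $e_a$. At $e_a$ we have $\tilde x=c_{aj}$. There (6) is a fractional linear function of $c_{aj}$ with rational coefficients, and its range contains $[1-c'\alpha,1+c'\alpha]$ for some $c'>0$.

The other factors of $F_j(e_a)/F_a(e_a)$ do not depend on the gate parameters, and their product is a rational number $1+O(\alpha^2)$. Take $q=(1+c''\alpha)^2$ with $c''>0$ small and rational. Each equation (5) then has a rational solution $c_{aj}$.

Finally, on $[e_a,e_j]$,

$$\log(F_j/F_a)=\big[-\Lambda_{aj}(\pi_a-\pi_j/2)_++\Lambda_{ja}(\pi_j-\pi_a/2)_+\big]\log q+O(\alpha^2).$$

If $j$ beats $a$, the bracket is at least $1/4$. □

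We now add an *exit variable* $w$ of cost $-1$, and replace the row $Z$ by the three rows

$$(1-\omega)Z,\qquad\omega Z+w/\omega,\qquad w/\omega.\tag{7}$$

The result is the *processor*. Let $\theta=w/(\omega^2Z+w)$ be the share of $w$ in the middle row.

**Lemma 2.3.** *Choose $\delta$, then $\delta'$, then $\omega$ sufficiently small. Uniformly in $\pi$ and $\theta$, no processor row blocks, each round restores unit weights, and the step factors are Lipschitz in the costs, step sizes and weights. Over one period:*

*(i) $z_j$ is multiplied by $F_j(\pi)(1+O(\omega\max\theta))$, and $Z$ by at most $\rho/4$;*

*(ii) if $\pi_*,\theta\le\delta'$ throughout, $w/Z$ is multiplied by at most $1/3$;*

*(iii) if $\pi_*\ge1/2$ throughout, $w/Z$ is multiplied by at least $3$;*

*(iv) if $\theta\ge1-\omega$ throughout, $w$ is multiplied by at least $\sqrt\rho$.*

*Proof.* Let $x_0,x',x''$ be the weights of the rows (7). The equations are

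$$x_ju_j+(1-\omega)x_0\bar u+\omega x'u'=f_j^k,\qquad x'u'+x''u_w=-\omega,\qquad u'=(1-\theta)\bar u+\theta u_w.$$

They are uniformly nonsingular at $\omega=0$, hence for small $\omega$. Both $u'-\bar u$ and $x'-x_0$ are $O(\max\theta)$. This gives the first part of (i).

At steps with nonzero token costs, $x'=x''=1$. At the other steps, $\bar u=O(\omega)$. So every step multiplies $w$ by

$$1+\hat t_d\bar u\,\frac{1-\theta}{1+\theta}+O(\omega).\tag{8}$$

At the holding step this equals $\delta'+\alpha\hat t_d\pi_*/2+\theta'+O(\omega)$, where $0\le\theta'\le2\theta$. At all other steps it lies in $[1/2,3]$. The factor of $Z$ is $\delta+O(\omega)$ at the shrinking step and lies in $[1/2,3]$ otherwise.

All these factors are positive, and all $|u_i|$ are at most $1+1/\hat t_d$. Proposition 2.1(ii) gives the claims on blocking and weights. Taking $\delta$ small compared with $6^{-P}\min\{\rho,\alpha/C_0\}$ gives (iii) and the rest of (i). Taking $\delta'$ small compared with $6^{-P}\delta$ gives (ii). Formula (8) gives (iv). □

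### 2.4 The linear program

The variables are $y=(p,z,w,r,r')$. The *regulators* $r_k,r_k'$, for $0\le k<P$, will determine the step sizes at phase $k$. The following *cone rows* are constrained to be nonnegative:

- the clock rows, with a linear form in $(z,r,r')$ added to each reader;
- the processor rows;
- $\kappa r_k$ and $(1-\kappa)r_k$, for each $k$;
- $N_0$ copies of $r_k'/N_0$, for each $k$, where $\xi\sqrt{N_0}/7\ge\xi^{1/\nu}$.

The cost is $f^Ty=f_0^Tp-w+(\text{a linear form in }z,r,r')$.

Consider the component of the first equation in (3) that belongs to one of the variables $z_j,r_k,r'_k$. Move the reader terms to the right. When readers have unit weights and $h=0$, the right side is an affine function of $u_R$, which we call the *effective cost* of the variable. The unspecified linear forms let us choose these functions freely. By Proposition 2.1(iii) and (iv), we give them the following values on the clock orbit.

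| Variable | Effective cost |
|---|---|
| $z_j$ | $f_j^k$ at phase $k$ |
| $r_k$ | $\ell_k$, equal to $1/\hat t_d^k$ at phase $k$ and $0$ otherwise |
| $r_k'$ | $\ell_k'$, equal to $1-1/\hat t_p^k$ at phase $k$, to $(1-\delta)/\hat t_d^{k+1}$ at phase $k+1$, and $0$ otherwise |

Finally, add two *caps*: $b^Ty\le1$, and the sum of the cone rows is at most $\Gamma$.

Every variable has a row proportional to it, so the cone is pointed and the feasible set is a polytope. The cone contains the positive $w$-axis, on which $b^Ty>0$. Take $\Gamma\ge1$ so large that every extreme ray with positive objective meets the second cap at a value above $1$. Then

$$\text{the optimal value is }1,\text{ and every vertex has value }1\text{ or at most }0.\tag{9}$$

The constants are chosen in the order $\Lambda,N_0,P,\alpha,\delta,\delta',\omega,\kappa,\Gamma$. All data are rational.

## 3 Global Convergence Is Undecidable

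Let $\hat z>0$ have largest entry $1$, and let $\eta>0$ be small and rational. Give the clock rows the weights $\hat x^0$, and all other rows weight $1$. Put $r_*=\eta^5\min_j\hat z_j$ and start at

$$p=\eta^2\hat p^0,\quad z=\eta^3\hat z,\quad w=\eta^4,\quad r'_j=\eta^3,\quad r_j=\begin{cases}r_*,&j<P/2,\\ \eta r_*,&j\ge P/2.\end{cases}\tag{10}$$

This point is strictly feasible. Everything below remains valid if each of its components is perturbed by a relative amount at most $\eta$.

Constants denoted $C_1$ are independent of $P$ and of all later choices. Constants denoted $C$, and those in $O(\cdot)$, are independent of $\eta$, $\hat z$ and the iteration.

Call $r_j$ *ripe* during the $P/2$ iterations that end with an iteration of phase $j$. Define

$$E=\|p\|+\frac{\|(z,r,r')\|}{\|p\|}+\frac{\min_jr_j}{\text{least of }w,\text{ the }z_j,\text{ the }r'_j\text{ and the ripe }r_j},$$

and let $E'$ be the distance of the clock's state from its orbit at the current phase. The first two lemmas show that rMPC\* follows the ideal steps.

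**Lemma 3.1.** *Let $P$ be large and $\kappa$ small. Suppose that $b^Ty\le0$ and that $E+E'$ is sufficiently small at all iterations up to the current one, which has phase $k$. Then, for every admissible $Q$:*

*(i) the clock takes an ideal step under the feedback (4), up to relative errors $O(E)$;*

*(ii) the processor and the $r'_j$ take ideal steps with the tabulated costs and the clock's step sizes, up to relative errors $O(E+E')$;*

*(iii) $r_k$ is multiplied by a factor in $[\|p\|/C_1,\ C_1\|p\|]$, and every other $r_j$ by a factor within $1/(3P)$ of $1$.*

*Proof.* We use induction on the iterations, together with three further claims:

- all cone weights lie in $[1,W]$, for a constant $W\le C_1P$ fixed below;
- at phase $k$, the readers and the rows of $r_k,r_k',r'_{k-1}$ have weight $1$;
- the processor starts each round with unit weights.

*The predictor.* Since $f^Ty\ge0$, we have $w\le C_1\|p\|$. The cone slacks are therefore $O(E)$, so they are smaller than $\epsilon$ and than the cap slacks. All cone rows are active at the origin, so $M\ge n-2$. Hence $Q$ contains every cone row.

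Lemma 1.1 and $x_i\ge1$ give $u_i^a=O(1)$ on cone rows. Thus each component of $\Delta y^a$ is bounded by a multiple of the corresponding variable. The caps have $u_i^a=O(E)$ and weights at most $\max\{W,\chi/\xi\}$. The terms in $(z,r,r')$ change the readers' $u_i^a$ by $O(E)$.

Consequently, up to $O(E)$, the predictor equations split into those of the clock, the processor and the individual regulators, with their effective costs. It follows that

$$|\tilde x_i^a|\le C_1,\qquad\|p\|/C_1\le\|\Delta y^a\|\le C_1\|p\|.$$

There are at most $3P^2$ rows, so $\|\tilde x^a\|\le C_1P$. Fix $W\le C_1P$ that bounds both $(1+\psi)\|\tilde x^a\|$ and the initial weights. By (2), $\|\tilde x^m\|\le W$, so the upper bound on the cone weights persists.

The $N_0$ rows of $r_k'$ have $\tilde x_i^a\le-1/7$. Hence $\phi\ge\xi$, and (3) applies. The rows of $r_k$ force $t^a\le9/10$, so $\sigma\ge10^{-\lambda}$.

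*The corrector.* The two rows of $r_j$, numbered 1 and 2 here, have the same $u$ and the same $u^a$. Since $\gamma\Delta x_i^c/x_i=h_i+u_i-u_i^a$, inequality (2) gives

$$2W\ge h_1-h_2=\frac\tau{r_j}\Big(\frac1{\kappa x_1}-\frac1{(1-\kappa)x_2}\Big)\ge\frac{\tau}{2\kappa Wr_j}$$

when $\kappa\le1/(4W)$. Take $\kappa\le1/(32PW^2)$. Then

$$\tau\le\frac{\min_jr_j}{8P}.\tag{11}$$

As $\mu\ge\|p\|/C$, we obtain $\gamma=\tau/(\sigma\mu)=O(E)$. Thus $x_ih_i$ is bounded on all rows, and it is $O(E)$ except on the rows of unripe $r_j$.

Apply Lemma 1.1 to the right side $f-\sum_ix_ih_ig_i$. It shows that $u$ is bounded on cone rows, so the equations for $\Delta^m$ split as before. The only new term that need not be $O(E)$ occurs in the equation of $r_j$:

$$(\kappa x_1+(1-\kappa)x_2)\,u+2\tau/r_j=\ell_j(u_R)+O(E).$$

For $j\ne k$, this and (11) give $|u|\le1/(3P)$.

*The step sizes.* All $h_i$ are at least $-O(E)$. By Proposition 2.1, Lemma 2.3 and the table, the nominal step sizes leave a fixed positive margin in every row, with two exceptions. The rows of $r_k$ determine $\bar t_d$, and those of $r_k'$ determine $\bar t_p$. Since $r_k$ is ripe, these steps satisfy (4) up to $O(E)$.

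For small $E$, the actual steps are $\bar t-\|\Delta y^a\|$. In particular, $r_k^+=r_k\|\Delta y^a\|/\bar t_d$. This proves (i)–(iii).

Readers and processor rows are clipped as in the ideal steps, and the rows of $r_k'$ are clipped at phase $k$. During the $P/2-1$ steps before phase $j$, the rows of $r_j$ and $r_j'$ have $u+h=O(E+E')$. Their weights therefore contract by a factor at most $1-1/(2C_0)$ per step until they reach $1$. For large $P$,

$$W\,(1-1/(2C_0))^{P/2-1}<1.$$

So these weights equal $1$ at phase $j$, which completes the induction. □

**Lemma 3.2.** *There is $\rho_2<1$ such that, for small $\eta$ and as long as $b^Ty^k\le0$,*

$$E_k+E_k'\le C\eta\rho_2^k,\qquad C^{-1}\eta^2\rho^{k/P}\le\|p^k\|\le C\eta^2\rho^{k/P}.$$

*Proof.* It suffices to prove the bounds while Lemma 3.1 applies, since for small $\eta$ they preserve its hypothesis. Initially $E+E'=O(\eta)$.

Over a period, $\|p\|$ is multiplied by approximately $\rho$. For small $\delta$, the quantities $Z$ and $r_j'$ are multiplied by at most $\rho/2$. Each $r_j$ is multiplied by $O(\eta^2)$, whereas $w,z_j,r_j'$ are multiplied by at least $1/C$. So all terms of $E$ decay geometrically, except possibly the ratios of $\min_j r_j$ to the ripe regulators.

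To bound those, let $r^{(i)}$ be the value of $r_{i\bmod P}$ just after iteration $i$. For $-P\le i<0$, let it be the initial value. Put $T_i=r^{(i+P/2)}/r^{(i)}$. By (10), $T_i=O(\eta)$ for $-P\le i<0$. For $i\ge0$, Lemma 3.1(iii) and Proposition 2.1(i) give

$$\frac{T_i}{T_{i-P}}\le C_1\frac{\|p^{i+P/2}\|}{\|p^i\|}\le C_1\rho_0^{P/2}\le\frac12$$

if $P$ is large. The regulator $r_{i\bmod P}$ is next ripe at iterations $i+P/2<k\le i+P$. At those iterations, $\min_jr_j/r_{i\bmod P}\le4T_i$.

Hence $E_k$ is $O(\eta)$ times a geometrically decreasing sequence. By Lemma 3.1(i) and Proposition 2.1(iv), so is $E_k'$. The relative errors in the steps of $p$ are therefore summable, which gives the bounds on $\|p^k\|$. □

We now program the processor, counting time in periods. A *token sequence* is a sequence with

$$z_j^+=z_jF_j(\pi)\exp(\varepsilon_j).$$

Its *error* in a period is $\max_j|\varepsilon_j|$. The largest token $a$ is the *leader*, and $D_j=\log_q(z_a/z_j)$ is the *depth* of $j$. By (5), while $a$ leads,

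$$D_j^+-D_j=\Lambda_{aj}+O(1-\pi_a)+O(\text{error}).\tag{12}$$

By Lemma 2.2 and compactness, we can fix $D^*$ and $\varepsilon^*>0$ such that, for errors at most $\varepsilon^*$:

(a) if all tokens other than $a$ have depth at least $D^*$, then $\pi_a\ge3/4$ and the remainder in (12) is at most $1/4$ in absolute value;

(b) if all tokens but two have depth at least $D^*$, and one of the two beats the other, then their ratio moves in favor of the first by at least a fixed factor.

**Lemma 3.3.** *Suppose that the errors sum to at most $\varepsilon^*$. Let $a$ have just taken the lead from a token that it beats. Let $j$ beat $a$, and put $T=D_j/|\Lambda_{aj}|$. Suppose that $T$ is large and that every token $l$ other than these three satisfies*

$$D_l+\Lambda_{al}t\ge\sqrt T\qquad(0\le t\le T).$$

*Then $j$ is the next leader. It takes over after $T+O(1)$ periods, and at that time every depth equals $D_l+\Lambda_{al}T+O(1)$.*

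*Proof.* Argue for as long as the other tokens have depth at least $\sqrt T/2$. Depths change by bounded amounts per period. By (b), the previous leader reaches depth $D^*$ in $O(1)$ periods. By (a), its depth then increases, and that of $j$ decreases, at speeds at least $1/4$. This lasts $\Theta(T)$ periods, until $D_j<D^*$. By (b), $j$ takes the lead $O(1)$ periods later.

Sum $1-\pi_a$ over this time. The previous leader and $j$ contribute bounded geometric sums. The other tokens contribute $O(Tq^{-\sqrt T/2})$. Thus the remainders in (12) sum to $O(1)$. For large $T$ this preserves the assumed depth bound and proves the lemma. □

A *two-counter machine* has finitely many states and two counters $n_1,n_2\ge0$. In each nonhalting state it tests one counter for zero. Depending on the outcome, it changes each counter by at most one, keeping both nonnegative, and moves to a new state. On input $N$ it starts in a nonhalting state with counters $(N,0)$. There is such a machine whose set of halting inputs is undecidable [Min67].

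**Lemma 3.4.** *For every two-counter machine there is a matrix $\Lambda$ with the following property. Given $F$ from Lemma 2.2, there are rational vectors $\hat z(N)$, computable from $N$, such that every token sequence that starts at $\hat z(N)$ and has total error at most $\varepsilon^*$ satisfies:*

*(i) if the machine does not halt on $N$, then always $\pi_*\le\delta'/2$;*

*(ii) if it halts after $S$ steps, there is a period $i_0\ge S$ such that $\pi_*\le\delta'/2$ before $i_0-O(1)$ and $\pi_*\ge3/4$ from $i_0$ on. After $i_0$ it suffices that each individual error be at most $\varepsilon^*$.*

*Proof.* The tokens are four *registers* $0,1,2,3$ and finitely many *controls*. Registers and controls will lead alternately. Each control has an *entry register*, from which it takes the lead. For a register $l$, set $\Lambda_{ll'}=0$ for all registers $l'$. For a control $a$, set $\Lambda_{la}=-1$ if $l$ is its entry register and $\Lambda_{la}=1$ otherwise.

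Let $K=500^8$. A state that tests counter $j$ has one control of stage 1. For each outcome, it has controls of stages $2,\dots,8$. For $l=1,2$, set

$$(\mu_l,K_l)=(1,K/2),\quad(0,K),\quad\text{or}\quad(-1/2,2K)$$

according as the outcome increments, preserves or decrements counter $l$.

| Stage of $a$ | Entry register | Nonzero rates on registers |
|---|---|---|
| 1 | 3 | $\Lambda_{a3}=1,\ \Lambda_{aj}=-7,\ \Lambda_{a0}=-4$ |
| 2 | $0$ if $n_j=0$, else $j$ | $\Lambda_{a3}=-1,\ \Lambda_{aj}=7,\ \Lambda_{a0}=4$ |
| 3 | 3 | $\Lambda_{a3}=1,\ \Lambda_{a0}=-1,\ \Lambda_{a1}=\mu_1,\ \Lambda_{a2}=\mu_2$ |
| 4 | 0 | $\Lambda_{a3}=-1,\ \Lambda_{a0}=K$ |
| 5 | 3 | $\Lambda_{a3}=1,\ \Lambda_{a1}=-1$ |
| 6 | 1 | $\Lambda_{a3}=-1,\ \Lambda_{a1}=K_1$ |
| 7 | 3 | $\Lambda_{a3}=1,\ \Lambda_{a2}=-1$ |
| 8 | 2 | $\Lambda_{a3}=-1,\ \Lambda_{a2}=K_2$ |

A stage-1 control has its two stage-2 controls as *successors*. Every later control has one successor: the next stage or, after stage 8, the stage-1 control of the next state. For $a$ of stage $i$ and another control $a'$, set $\Lambda_{aa'}=500^i$ if $a'$ is a successor, and $\Lambda_{aa'}=2\cdot500^i$ otherwise. The halting state has the single control $*$, with entry register 3 and $\Lambda_{*l}=1$ for all $l\ne*$.

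Every control beats its entry register and is beaten by each register on which it has a negative rate.

*Registers.* When a stage-1 control takes the lead, write $U=D_0$. We maintain

$$0.99\le2^{n_l}(D_l-D_0)/D_0\le1.01\qquad(l=1,2).\tag{13}$$

First use the linear motion of Lemma 3.3, assuming that the controls lead in the intended order. Stage 1 compares $D_j/7$ with $D_0/4$. By (13), register 0 arrives first exactly when $n_j=0$, and the other register retains depth at least $U/8$. Stage 2 restores both depths.

Stages 3–8 produce $D_0'=KD_0+O(1)$ and $D_l'=K_l(D_l+\mu_lD_0)+O(1)$. With $n_l'$ the new counter values, this gives

$$D_l'-D_0'=2^{n_l-n_l'}K(D_l-D_0)+O(1).\tag{14}$$

Each control leads for a time $T\in[U/8,4U]$.

*Controls.* We also maintain that all controls have depth at most $500^iU/32$ when a stage-$i$ control takes the lead. Put $V=500^iT$, so that this bound is at most $V/4$. Up to $O(1)$, when the control loses the lead, its successors have depths in $[V,5V/4]$. All remaining controls, apart from itself, have depths in $[2V,9V/4]$.

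Exactly one successor has the new leader as its entry register. That successor arrives first, with a margin of $3V/4-O(1)$. At that time all control depths are at most

$$7V/2+O(1)\le14\cdot500^iU+O(1)<500^{i+1}U/32.$$

This proves the intended order and preserves the bound. The bound also passes from stage 8 to stage 1, since $U$ becomes $KU+O(1)$.

Throughout a machine step, every lead lasts between $U/8$ and $CU$ periods. Tokens other than the leader, its predecessor and the next leader have predicted depths at least $U/20$. Thus Lemma 3.3 applies at each change of leader when $U$ is large.

*Initialization and errors.* Let $U_0$ be a large fixed integer multiple of $2^N$. Give depth zero to the initial control and to register 3. Set $D_0=U_0$, $D_1=(1+2^{-N})U_0$ and $D_2=2U_0$. Give all other controls depth $U_0$, and let $\hat z_l(N)=q^{-D_l}$.

After $i$ machine steps, $n_l\le N+i$ and $U\ge(K/2)^iU_0$. By (14), the next step changes the middle expression of (13) by $O(2^{N+i}/U)$. These changes sum to $O(2^N/U_0)$, which is below $0.01$ by the choice of $U_0$. Hence the simulation remains correct.

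The token $*$ keeps depth at least $U_0/20$ until it is the next leader. In that case its depth decreases at a speed bounded below until it leads. By (b), all other depths exceed $D^*$ after $O(1)$ further periods. Call that period $i_0$. From then on, (a) shows that they keep increasing whenever each error is at most $\varepsilon^*$. □

**Theorem 3.5.** *Fix parameters of rMPC\* that satisfy Assumption 1, and fix a two-counter machine. There are*

- *a rational linear program (1), with $A$ of full row rank, a bounded dual feasible set and optimal value $1$;*
- *a rational vector $x^0>0$;*
- *rational strictly feasible points $y^0(N)$, computable from $N$, with $-1<b^Ty^0(N)<0$,*

*such that the following holds in exact arithmetic, for every admissible choice of working sets.*

*(i) If the machine does not halt on $N$, the iterates started at $(x^0,y^0(N))$ satisfy $y^k\to0$, and $0$ is a nonoptimal vertex.*

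*(ii) If it halts after $S$ steps, then $y^k$ converges to an optimal solution, and $b^Ty^k<0$ for all $k\le S$.*

*The same conclusions hold for all dual starting points in a neighborhood of $y^0(N)$.*

*Proof.* Use the linear program of section 2.4 with $\Lambda$ from Lemma 3.4. Start at (10) with $\hat z=\hat z(N)$ and a small $\eta$ independent of $N$. By Lemmas 2.3, 3.1 and 3.2, as long as $b^Ty\le0$ the tokens form a token sequence. Its error in period $i$ is

$$O(\eta\rho_2^{iP})+O(\omega\max\theta).$$

Initially $w/Z=O(\eta)$. While $\pi_*\le\delta'$, Lemma 2.3(ii) gives $w/Z=O(\eta2^{-i})$, and the same bound holds for $\theta$. The errors then sum to $O(\eta)$, so Lemma 3.4 applies up to the current period. Within a period, $\pi_*$ changes only by a factor close to $1$.

By induction, these estimates persist forever if the machine does not halt. If it halts, they persist until period $i_0-O(1)$. In the remaining periods before $i_0$, the ratio $w/Z$ grows by a bounded factor, so the total error is still $O(\eta)$. During all this time the variables other than $p$ are $O(\eta\|p\|)$, and hence $b^Ty<0$. Together with Lemma 3.2, this proves (i) and the last claim of (ii).

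Now suppose that the machine halts and that $b^Ty^k\le0$ for all $k$. Each error after $i_0$ is $O(\eta)+O(\omega)$, hence at most $\varepsilon^*$ for small $\omega$ and $\eta$. Thus $\pi_*\ge1/2$ at all later steps. By Lemma 2.3(iii), $w/Z\to\infty$, so $\theta\to1$. Lemma 2.3(iv) and Lemma 3.2 then give $w/\|p\|\to\infty$. This makes $b^Ty$ positive, a contradiction.

So some iterate has positive objective value. By Lemma 1.2, the iterates converge to a stationary point of positive value. The objective is constant on the smallest face containing that point, so its value is attained at a vertex. By (9), it equals $1$. □

**Corollary 3.6.** *Under Assumption 1 there are a fixed rational linear program and a fixed rational $x^0>0$ such that, in exact arithmetic and for every admissible selection rule:*

*(i) it is undecidable, given a rational strictly feasible $y^0$, whether rMPC\* converges to an optimal solution;*

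*(ii) among the $y^0$ for which it does, no computable function of the bit length of $y^0$ bounds the number of iterations needed to halve the gap $1-b^Ty^0$.*

*Proof.* Apply Theorem 3.5 to a machine with an undecidable halting set. This gives (i). Halving the gap requires $b^Ty^k>0$, so a bound as in (ii) would give a computable bound on the halting time of the machine. □

## 4 Local Convergence Can Fail

Theorem 4.1 of [WNTO12] gives quadratic convergence of the primal-dual sequence when $y^k$ tends to a unique dual solution at which the active constraints are linearly independent. Without independence, both the rate and primal convergence can fail.

**Theorem 4.1.** *Under Assumption 1 there are a rational linear program with $A$ of full row rank and unique dual solution $y^*=0$, a rational strictly feasible $y^0$, a rational $x^0>0$, and constants $C$ and $\varrho\in(0,1)$ with the following property. In exact arithmetic, for every admissible choice of working sets and all $k$,*

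$$C^{-1}\varrho^k\le\|y^k-y^*\|\le C\varrho^k,\qquad\|x^k\|\le C,\qquad\|Ax^k-b\|\ge1/C.$$

*Moreover, each of $\tilde x^{a,k}$ and $\tilde x^{m,k}$ has an entry at most $-1/C$.*

*Proof.* Omit the processor and the caps from section 2.4. Split one reader into two equal halves, numbered $i$ and $j$. This leaves the ideal clock unchanged, and $u_i=u_j$ at every clock state. Add $L(u_i-u_j)$ to the effective cost of every regulator, where $L$ is a large rational number. The ideal steps are again unchanged.

At the last step of a round, the multipliers $\hat x_l\hat u_l$ of the clock rows are positive and represent $f_0$. Transfer a small amount of multiplier from $j$ to $i$. This preserves both properties. For large $L$, every effective cost is positive at the new multiplier vector, so the vector extends to positive multipliers on all rows. Thus $f^Ty$ is a positive combination of all the slacks, and the origin is the unique dual solution.

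Start at (10) without $z$ and $w$, taking $r_*=\eta^5$. Lemmas 3.1 and 3.2 apply at every iteration. They give the bounds on $\|y^k\|$ with $\varrho=\rho^{1/P}$, and the bound on $\|x^k\|$. At each phase $k$, the rows of $r'_k$ supply the negative entries.

Finally, $\sum_l\hat x_l^kg_l\ne f_0$ at every phase, where the sum runs over the clock rows. Otherwise $\Delta p=-p$ would solve the clock's equations, giving $\hat u=e$, whereas readers have $\hat u_l<1$. For small $\eta$, the $p$-components of the primal residual are therefore bounded away from zero. □

**Remark 4.1.** On this run, the stopping test (81) of [WNTO12] is never met if its tolerance is small enough, because it requires $\|b-Ax\|/(1+\|x\|)$ to be small. The example also contradicts Proposition 3.9 of the 2010 manuscript. That proposition asserts that dual convergence to an optimum forces subsequences of $\tilde x^{a,k}$ and $\tilde x^{m,k}$ to approach the primal optimal set. Its proof produces limiting multipliers but does not establish their signs. Lemma 1.2 does not depend on it.

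## 5 Conclusions

On degenerate problems, convergence of rMPC\* to a stationary point cannot be strengthened to convergence to an optimum. No decidable condition on the problem and the starting point identifies exactly the successful runs, and those runs obey no computable iteration bound. Retaining every constraint, decreasing $\beta$, or changing the safeguards' parameters does not remove the obstruction.

The examples are large and highly degenerate, and they use a prescribed $x^0$. They do not address the choice $\xi=\infty$, or the effect of rounding discussed in [WNTO12, Remark 3.1]. For $\psi>0$ the proof uses the safeguard (2), so it does not cover the variant in [LT19], which omits that safeguard.

## A Proof of Proposition 2.1

Write

$$H=\sum_i\frac{x_ig_ig_i^T}{g_i^Tp},\qquad v=H^{-1}f_0.$$

An ideal step has $p^+=p-t_dv$ and $u_i=g_i^Tv/g_i^Tp$.

The step map is piecewise smooth. Call a periodic orbit *contracting* if, for some $C$ and $\rho_1<1$, every product of $l$ consecutive Jacobians along it has norm at most $C\rho_1^l$. Either branch of a maximum is allowed at a tie. By the mean value inequality, a fixed iterate of the map is then a contraction near the orbit. Consequently the estimate in Proposition 2.1(iv) holds. A nearby contracting orbit also exists after any periodic $C^1$-small change of the branches.

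We first find a short contracting orbit. We then lengthen its period, add rows, and make everything rational.

**Lemma A.1.** *For the six rows $p_j$ and $4p_j+90p_{j+1}$, with indices modulo 3, and for large $J$, there is an orbit of period $3(J+1)$ with these properties.*

*(i) It has the round structure of Proposition 2.1(ii), and $\|p\|$ shrinks by a fixed factor in each round. No nonnegative row would block.*

*(ii) It is contracting when a suitable linear function of the position error is added to $t_d$.*

*(iii) Each weight is strictly clipped at least once in three rounds. At every step some row $p_j$ has weight above $3/2$.*

*(iv) The vector $v^k$ is parallel to neither $p^k$ nor $p^{k-1}$, and $e^Tv^k\le\frac34e^Tp^k$.*

*Proof.* We begin with a continuous version of a round. Give the rows $p_j$ weights $(1,x_2,x_3)$ near $(1,2,8)$, and the other rows weight $1$. Follow $\dot p=-v$ with frozen weights for time $5LT/96$. Then relabel $(p_2,p_3,p_1)$ as $(p_1,p_2,p_3)$, and take an ideal step with $t_d=0$ and $t_p=5/6$.

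The map $\Psi(p)=\sum_ix_ig_i\log(g_i^Tp)$ has derivative $H$. Up to a constant, it is the gradient of a strictly convex, superlinear function that is steep at the boundary of the orthant. It is therefore a diffeomorphism from the open orthant onto $\mathbb R^3$. The flow subtracts $LTe$ from $\Psi$.

Write the endpoints of the flow as

$$(1,\ \exp(-LD_2),\ \exp(-LD_3))\quad\text{and}\quad\exp(-LD)\,(\exp(-LD_3'),\ 1,\ \exp(-LD_2')),$$

with $0<D_2<D_3$ and $0<D_2'<D_3'$. As $L\to\infty$, the map $\Psi/L$ converges locally in $C^1$ in these coordinates and the weights. At $(x_2,x_3)=(2,8)$, the limiting equations are

$$T=95D+90D_2'+D_3'=96D-6D_2=102D+12D_2'-90D_2-8D_3.$$

Equivalently,

$$D=\frac{T+6D_2}{96},\qquad D_2'=7D_2+\tfrac23D_3-\tfrac12D,\qquad D_3'=-636D_2-60D_3+46D.$$

For $T=33402$, the point $(D_2,D_3)=(1,252)$ is fixed, with $D=348$.

Suppose that $T$ varies with the position so that $dD=k_2\,dD_2+k_3\,dD_3$. The position Jacobian then has

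$$\text{trace}=-53-k_2/2+46k_3,\qquad\text{determinant}=4-2k_2/3+4k_3.$$

Constant $T$ corresponds to $(k_2,k_3)=(1/16,0)$, for which $1$ is not an eigenvalue. The feedback $(k_2,k_3)=(594/43,56/43)$ makes both eigenvalues zero.

After relabeling, the rows $p_j$ have weights $(x_2,x_3,1)$. Their values of $u$ converge locally in $C^1$ to

$$u_1=\frac{96}{5(x_2+94)},\qquad u_2=u_1\frac{x_2+4}{x_3+4},\qquad u_3=\frac{96}5-4u_1-90u_2.$$

At $(2,8)$ these equal $1/5$, $1/10$ and $47/5$. The other three rows have limiting values $u_1,u_2,u_1$. Those rows and the row $p_1$ are strictly clipped. The two remaining weights become

$$\big(x_3(1+5u_2)/6,\ (1+5u_3)/6\big).$$

This map fixes $(2,8)$, with Jacobian

$$\begin{pmatrix}5/48&7/36\\-671/576&5/8\end{pmatrix}.$$

Its trace is $35/48$ and its determinant is $6047/20736$. Its eigenvalues are therefore nonreal and lie inside the unit disk.

The limiting Jacobian in $(D_2,D_3,x_2,x_3)$ is block triangular. Hence, for a large $L$ that we now fix, the continuous round has a nearby nondegenerate fixed point. With the feedback, its Jacobian has spectral radius below $1$.

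Replace the flow by $J$ ideal steps with $t_d=5LT/(96J)$ and $t_p=J^{-2}$. Use $t_d=1/J$ in the final step. During the first $J$ steps the weights change by $O(1/J)$. By convergence of Euler's method, the round map and all products of its branch Jacobians converge to their continuous counterparts. The nondegenerate fixed point persists, by Brouwer degree.

Apply the feedback, centered at the new fixed point, to $t_d$ in the first step. To first order this changes the duration of the flow, so the products of Jacobians converge to the stabilized matrix. For large $J$ the orbit is contracting. Three rounds undo the relabeling.

For a nonnegative row, $u$ is a convex combination of $u_1,u_2,u_3$. These are bounded uniformly in $J$ and are positive in the final step. This proves (i)–(iii).

Along the orbit, $Hp=\sum_ix_ig_i$ is close to a permutation of $(95,96,102)$. It is not parallel to $f_0$, so the angle between the lines through $v$ and $p$ is bounded below uniformly in $J$. Consecutive positions differ by $O(1/J)$, which proves the first part of (iv).

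Finally, put $\zeta=f_0-Hp/5$. Up to the same permutation, $\zeta$ is close to $(1,0,-6)/5$ and the weights are close to $(1,2,8)$. Since $H\succeq\operatorname{diag}(x_j/p_j)$,

$$\big|e^Tv-\tfrac15e^Tp\big|=|e^TH^{-1}\zeta|\le\Big(\sum_j\frac{p_j}{x_j}\Big)^{1/2}\Big(\sum_j\frac{\zeta_j^2p_j}{x_j}\Big)^{1/2}\le\tfrac12e^Tp.\qquad\square$$

Fix $J$. All further changes stay in a fixed small neighborhood of this orbit. This makes $C_0$ and $\rho_0$ independent of $P$.

**Lemma A.2.** *For large multiples $P$ of $6(J+1)$ there are arbitrarily close contracting $P$-periodic orbits with the following property. For $k-P/2\le l<k$, the vector $p^k$ is parallel to neither $p^l$ nor $n^l:=(1-t_p^l)p^l+t_p^lv^l$.*

*Proof.* Add small $P$-periodic offsets to $t_d$. By contraction, the resulting periodic orbit depends continuously on the offsets. Change the offset at phase $k-1$ by $\iota$. The states at times $k-P/2,\dots,k-1$ change by $O(\rho_1^{P/2}|\iota|)$, with a constant independent of $P$.

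Since $v^{k-1}$ is not parallel to $p^{k-1}$, the position at time $k$ changes by at least a fixed multiple of $|\iota|$ when $P$ is large. Each of the finitely many required conditions therefore holds on an open dense set of offsets. □

Fix such an orbit. For a vector $g>0$, put $u_g^k=g^Tv^k/g^Tp^k$, and consider the recursion

$$x_g^{k+1}=\max\{1,\ x_g^k\,g^Tn^k/g^Tp^k\}.\tag{15}$$

On a small open neighborhood $G_0$ of $e$, we have $u_g^k<1$, and the periodic solution is $x_g^k=1$. On a small open set $G_j$ of positive vectors near $e_j$, there is a periodic solution close to the weight of the row $p_j$. It is strictly clipped at least once in three rounds.

**Lemma A.3.** *(i) The vectors $(x_g^ku_g^kg)_{0\le k<P}$, for $g\in G_0\cup\dots\cup G_3$, span $\mathbb R^{3P}$.*

*(ii) For each phase $k$, the following $P+4$ functions of $g\in G_0$ are linearly independent:*

$$\frac{g^Te_j}{g^Tp^k}\quad(j=1,2,3),\qquad\frac{(g^Tv^k)(g^Te_j)}{(g^Tp^k)^2}\quad(j=2,3),\qquad u_g^l\quad(l\ne k).$$

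*Proof.* A relation between rational functions on an open set is an identity, so we may compare poles. By Lemma A.2, the forms $g^Tp^l$ for distinct phases are pairwise nonproportional.

In (ii), the pole along $g^Tp^l=0$ eliminates the coefficient of $u_g^l$ for each $l\ne k$. The double pole eliminates the middle two coefficients, because $p^k$ is neither parallel to $v^k$ nor in the span of $e_2,e_3$. The first three functions are independent.

For (i), suppose that $\sum_kx_g^ku_g^k\,g^T\zeta_k=0$ on all four sets. Comparing poles on $G_0$ gives $\zeta_k=\alpha_kp^k$ for some scalars $\alpha_k$. Hence

$$\sum_k\alpha_kx_g^k\,g^Tv^k=0.\tag{16}$$

Suppose that $\alpha_k\ne0$. Choose $j$ with $x_g^k>1$ on $G_j$, and pass to an open subset on which every maximum in (15) uses a fixed branch. Then $k$ belongs to a maximal run of unclipped weights, on which

$$x_g^l=\prod_{i=k_0}^{l-1}\frac{g^Tn^i}{g^Tp^i}.$$

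The run has length at most $3(J+1)\le P/2$. Let $l$ be its last index with $\alpha_l\ne0$. Only the term with index $l$ in (16) can have a pole along $g^Tp^{l-1}=0$. This pole does not cancel, because $p^{l-1}$ is parallel neither to $v^l$ nor to any $n^i$ in the product, by Lemmas A.1(iv) and A.2. This contradiction shows that all $\zeta_k$ vanish. □

**Proof of Proposition 2.1.** Choose $3P$ rational vectors $g$ that witness Lemma A.3(i). For each $k$, choose $P+4$ rational vectors in $G_0$ that witness Lemma A.3(ii). Add each chosen vector as a row $\omega_gg$. There are at most $2P^2$ rows in all. The added rows that come from $G_0$ are the readers.

At $\omega_g=0$, with the new weights governed by (15), the extended orbit is contracting. Indeed, the new weights do not affect the old state, and they are reset within three rounds. Thus a nearby contracting orbit exists for small $\omega_g>0$. The finitely many rank conditions and strict inequalities persist. Take the $\omega_g$ rational.

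Next replace $\rho$, the vectors $p^0,\dots,p^{P-1}$, and the step sizes by nearby rational values. Define $v^k=(p^k-p^{k+1})/t_d^k$, and define $u$ and the periodic weights from these data. They are rational and close to their previous values, since every weight is strictly clipped within three rounds.

The only remaining requirement for ideal steps is

$$\sum_ix_i^ku_i^kg_i=f_0\qquad(0\le k<P).$$

It holds up to an arbitrarily small rational residual in $\mathbb R^{3P}$. By Lemma A.3(i), a small rational change of the $\omega_g$ removes this residual and keeps them positive. The new orbit is contracting under nearby rational feedback gains centered on it. Lemma A.1 now gives (i) and (ii).

For (iii) and (iv), perturb the state at phase $k$, normalizing so that $dp_1=0$. Then

$$du_g=\frac{g^Tdv}{g^Tp^k}-\frac{(g^Tv^k)(g^Tdp)}{(g^Tp^k)^2}.$$

By Lemma A.3(ii), there is a rational linear functional of $u_R$ that annihilates the first three functions in that lemma and takes arbitrary rational values on the others. It annihilates $\hat u_R^k$ and the term in $dv$. Adding a constant gives an affine function with prescribed values at all phases and with any prescribed rational linear form in the position as its differential at phase $k$.

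This proves (iii). Give $\ell_k'$ zero differential, and give $\ell_k$ the differential for which $1/\ell_k$ has the stabilizing gain. The orbit is then contracting under (4), which proves (iv). □
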